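\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conjecture}[thm]{Conjecture}
\newtheorem*{asm*}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The limits of fixed point Engset computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a bufferless queue with $m$ servers and $N$ sources, each offering at most one erlang. For identical sources, Azimzadeh and Carpenter proved that the Engset fixed point iteration converges if $N\geq2m$. We determine how far this result extends to unequal sources with offered traffics $\alpha_j$. The iteration converges from every initial guess if the effective number of sources $(\sum\alpha_j)^2/\sum\alpha_j^2$ is at least $\frac{16}{7}m+400$, and we construct queues showing that the factor $\frac{16}{7}$ cannot be lowered. For local convergence the optimal factor is $2$. Hence the iteration can oscillate forever even though every solution is attracting, which we show is impossible for identical sources. The proofs rest on a reverse Tur\'an-type inequality for sums of elementary symmetric polynomials.
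\end{abstract}

\noindent{\small\emph{Keywords}: Engset formula, unequal sources, fixed point iteration, Tur\'an-type inequality}

\noindent{\small\emph{MSC2020}: 90B22, 65H10, 60E15}

\section{Introduction}

The Engset model describes $N$ sources competing for $m$ servers, where a request that finds every server busy is lost. In practice one often knows the traffic offered by a source but not the rate at which it makes requests when idle. The blocking probability is then defined by a fixed point equation, and the textbook method is to iterate that equation \cite[page 489]{keshav}. For identical sources offering traffic $\alpha\leq1$, Azimzadeh and Carpenter \cite[Corollary 5]{ac} proved that the iteration converges whenever $N\geq2m$. They also observed numerically that it can diverge with fewer sources.

We study the same iteration when the sources may differ, a model that goes back to Cohen \cite{cohen}. Source $j$ offers traffic $\alpha_j$, and its requests are blocked with probability $P_j$. Writing $e_k$ for the $k$-th elementary symmetric polynomial, the vector $P=(P_1,\ldots,P_N)$ satisfies
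\begin{equation}
P_i=\underbrace{\frac{e_m(M_j:j\neq i)}{\sum_{k=0}^{m}e_k(M_j:j\neq i)}}_{f_i(P)}
\quad\text{where}\quad
M_j=\frac{\alpha_j}{1-\alpha_j(1-P_j)}.
\tag{Engset formula}
\end{equation}
If the $\alpha_j$ are equal and the $P_j$ are equal, this is the scalar equation of \cite{ac}.

Sources with negligible traffic increase $N$ and have almost no effect on the queue, so an extension of the condition $N\geq2m$ has to count sources by weight. We use the \emph{effective number of sources}
\[
\Neff=\frac{(\alpha_1+\cdots+\alpha_N)^2}{\alpha_1^2+\cdots+\alpha_N^2},
\]
familiar as the effective size of a weighted sample \cite{kish}. It equals $N$ for identical sources.

The natural guess is that $\Neff\geq2m$ suffices for convergence. We show that this is correct, up to an additive constant, for initial guesses near a solution. For arbitrary initial guesses it is false, and the optimal factor is $16/7$ (Section \ref{sec:unequal}). The queues that attain this factor in the limit have about $m$ sources offering one erlang and about $3m$ sources offering one fifth of an erlang. We also show that, for identical sources, the bound $2m$ of \cite{ac} can be lowered by at most five (Section \ref{sec:identical}).

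We are not aware of an earlier convergence analysis of this iteration for unequal sources. The convergent algorithm of Wong, Zalesky, and Zukerman \cite{wzz} concerns Cohen's other generalization, in which the idle time depends on whether the previous request was served.

\begin{rem*}
$M_j$ is the request rate of source $j$ when idle, multiplied by its mean service time. The source is idle for a fraction $1-\alpha_j(1-P_j)$ of the time, and multiplying this fraction by $M_j$ gives $\alpha_j$.
\end{rem*}

\section{Properties of the Engset formula}

We work in the same range of traffic as the convergence theorems of \cite{ac}:

\begin{asm*}
The integers $m$ and $N$ satisfy $0<m<N$, and $0<\alpha_j\leq1$ for every $j$.
\end{asm*}

The method under study is
\begin{equation}
P^{[0]}\in(0,1]^N,\qquad P^{[n]}=f(P^{[n-1]})\text{ for }n>0.
\tag{fixed point iteration}
\end{equation}
Zero entries are excluded only to keep $M_j$ finite when $\alpha_j=1$. We say that the iteration \emph{converges globally} if it has the same limit for every $P^{[0]}$. That limit is then the only solution in $(0,1]^N$. A solution $P^\star$ is \emph{attracting} if the Jacobian $f'(P^\star)$ has spectral radius less than one, in which case the iteration converges to $P^\star$ from all nearby initial guesses. Inequalities between vectors are entrywise.

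\begin{lem}\label{lem:monotone}
$f$ maps $(0,1]^N$ into $(0,1)^N$, and $P\leq\tilde P$ implies $f(P)\geq f(\tilde P)$.
\end{lem}

It follows that a cycle of length two is the only obstacle to global convergence:

\begin{lem}\label{lem:bracket}
The Engset formula has a solution. Moreover, there are vectors $P^-\leq P^+$ in $(0,1)^N$ with $f(P^-)=P^+$ and $f(P^+)=P^-$ such that the iteration converges globally if and only if $P^-=P^+$.
\end{lem}

The bracketing argument behind Lemma \ref{lem:bracket} is standard; see \cite{whitt} and \cite[Appendix A]{ac}. All proofs are collected in Appendix \ref{sec:proofs}.

\section{Computation}

\subsection{Identical sources}\label{sec:identical}

In this subsection every $\alpha_j$ equals $\alpha$, and we identify a constant vector with its common entry. The scalar map $f$ has a unique fixed point $P^\star$ \cite[Theorem 3]{ac}. Its slope there decides everything:

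\begin{thm}\label{thm:identical}
Suppose the sources are identical.
\begin{enumerate}
\item[(a)] If $|f'(P^\star)|\leq1$, the iteration converges globally. Otherwise, the scalar iteration diverges from every initial guess other than $P^\star$.
\item[(b)] If $\alpha=1$ and $N\leq2m-6$, then $|f'(P^\star)|>1$.
\end{enumerate}
\end{thm}

\subsection{Unequal sources}\label{sec:unequal}

Under light traffic, the number of sources plays no role:

\begin{thm}\label{thm:light}
If $\alpha_j\leq1/2$ for all $j$, the iteration converges globally. For each $\alpha\in(1/2,1]$, there is a queue with identical sources of traffic $\alpha$ for which it does not.
\end{thm}

Under heavier traffic, the factor $2$ continues to govern local convergence:

\begin{thm}\label{thm:local}
If $\Neff\geq2m+400$, every solution is attracting.
\end{thm}

This is optimal up to the additive constant. Indeed, for identical sources the scalar slope is an eigenvalue of the Jacobian, so Theorem \ref{thm:identical}(b) gives a solution that is not attracting with $\Neff=2m-6$ for every $m\geq7$.

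Our main result is the following pair of theorems.

\begin{thm}\label{thm:global}
If $\Neff\geq\frac{16}{7}m+400$, the iteration converges globally.
\end{thm}

\begin{thm}\label{thm:example}
Consider the queue with $m$ servers, $m+1$ sources of traffic $1$, and $3m-\lceil12\sqrt{m\log m}\,\rceil$ sources of traffic $1/5$, so that
\[
\Neff=\tfrac{16}{7}m-O(\sqrt{m\log m}).
\]
For all sufficiently large $m$, every solution is attracting, but $f$ maps each of the sets
\[
\left(0,\frac{1}{3m}\right]^N\quad\text{and}\quad\left[1-\frac{1}{\sqrt m},1\right]^N
\]
into the other. In particular, the iteration diverges from every initial guess in these sets.
\end{thm}

Consequently, no condition $\Neff\geq\kappa m+C$ with constants $\kappa<16/7$ and $C$ guarantees global convergence. We have not tried to optimize the additive constant $400$.

\section{Comparison of conditions}

Table \ref{tab:summary} sets each sufficient condition beside the corresponding counterexample.

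\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Sources & Property & Holds if & Can fail at\\
\midrule
identical & global convergence & $N\geq2m$ \cite{ac} & $N=2m-6$\\
unequal & global convergence & $\max_j\alpha_j\leq1/2$ & any $\max_j\alpha_j\in(1/2,1]$\\
unequal & solutions attract & $\Neff\geq2m+400$ & $\Neff=2m-6$\\
unequal & global convergence & $\Neff\geq\frac{16}{7}m+400$ & $\Neff=\frac{16}{7}m-O(\sqrt{m\log m})$\\
\bottomrule
\end{tabular}
\caption{Conditions for convergence when all $\alpha_j\leq1$. The last column refers to large $m$.}\label{tab:summary}
\end{table}

For $N=20$ and $\alpha=1$, Theorem \ref{thm:identical} proves divergence for $13\leq m\leq19$. These are exactly the failures recorded for those parameters in \cite[Table 1]{ac}.

The oscillation in Theorem \ref{thm:example} has a simple informal explanation. A guess of almost no blocking makes $M_j$ very large for the sources of traffic $1$. These sources then occupy all the servers, and the next guess is almost total blocking. A guess of almost total blocking gives $M_j\approx\alpha_j$, so that source $j$, if never blocked, would be busy for a fraction $\alpha_j/(1+\alpha_j)$ of the time. The mean demand is then a little below $m/2+3m/6=m$, and the next guess is again almost no blocking. Both steps take place far from any solution, so the Jacobian at a solution does not detect them.

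\section{A Tur\'an-type inequality}

The convergence proofs in \cite{ac} use the convexity of $f$, which amounts to a Tur\'an-type inequality. In our setting, each entry of the Jacobian is a multiple of a Tur\'an expression, and we need to bound that expression from above.

For positive numbers $M_1,\ldots,M_n$, let
\[
Z_k=\sum_{l=0}^{k}e_l(M_1,\ldots,M_n)\quad\text{and}\quad R_k=Z_k/Z_{k-1},
\]
with $Z_{-1}=0$ and $R_0=\infty$. Up to normalization, $Z_k$ is the distribution function of a sum of independent Bernoulli variables. It is classical that $Z_{k-1}^2\geq Z_kZ_{k-2}$.

\begin{thm}[A reverse Tur\'an-type inequality]\label{thm:turan}
Let $k\geq1$, let $R$ be a real number with $R_k\leq R\leq R_{k-1}$, and let $V=\sum_jM_jR/(M_j+R)^2$. Then,
\[
(V-3)\left(Z_{k-1}^2-Z_kZ_{k-2}\right)\leq Z_{k-1}^2.
\]
The right-hand side cannot be multiplied by a constant less than one.
\end{thm}

Two steps of the proof have counterparts for the probability mass function. Lemma \ref{lem:ratios} includes the convexity of $k\mapsto R_k$, which corresponds to a cubic inequality of Hillion and Johnson \cite[Appendix A]{hj}. Lemma \ref{lem:carried} compares $R_k$ with a mean, in the manner of Darroch \cite{darroch} and Pitman \cite{pitman}.

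\section{Future work}

The additive constant makes Theorem \ref{thm:global} conservative for small queues. We expect that it can be removed:

\begin{conjecture}
If all $\alpha_j\leq1$ and $\Neff\geq\frac{16}{7}m$, the iteration converges globally.
\end{conjecture}

We also leave open whether the global convergence of Newton's method \cite[Theorem 6]{ac} extends to unequal sources.

\appendix

\section{Proofs of results}\label{sec:proofs}

A superscript $(j)$ or $(ij)$ means that a quantity is computed after deleting source $j$, or sources $i$ and $j$. Thus
\begin{equation}
Z_k=Z_k^{(j)}+M_jZ_{k-1}^{(j)}.\label{eq:delete}
\end{equation}
The next two lemmas hold for arbitrary positive $M_1,\ldots,M_n$.

\begin{lem}\label{lem:ratios}
$R_k$ is nonincreasing and convex in $k$, and nondecreasing in each $M_j$. For $k\geq1$,
\begin{equation}
R_k^{(j)}\leq R_k\leq R_{k-1}^{(j)}
\quad\text{and}\quad
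R_k-R_{k+1}\leq R_{k-1}^{(j)}-R_k^{(j)}.\label{eq:interlace}
\end{equation}
\end{lem}

\begin{proof}
We use induction on $n$. If $n=0$, then $R_k=1$ for all $k\geq1$. Otherwise, fix $j$. By \eqref{eq:delete},
\[
R_k=T\bigl(R_{k-1}^{(j)},R_k^{(j)}\bigr)\quad\text{where}\quad T(p,q)=p\,\frac{q+M_j}{p+M_j}\quad\text{and}\quad T(\infty,q)=q+M_j.
\]
If $p\geq q>0$, then $T(p,q)$ lies in $[q,p]$ and is nondecreasing in $M_j$. This proves the first part of \eqref{eq:interlace} and both monotonicity claims.

The remaining claims are trivial at $k=1$. For $k\geq2$, put $p=R_{k-1}^{(j)}$ and $D=p-R_k^{(j)}\geq0$. The function
\[
t(z)=T(z,z-D)=z-D+\frac{DM_j}{z+M_j}
\]
is convex on $(0,\infty)$ and has slope at most one. By induction, $R_{k-2}^{(j)}\geq p+D$ and $R_{k+1}^{(j)}\geq p-2D$. Now $T$ increases in its second argument, and in its first when the second is positive. Therefore,
\[
R_{k-1}\geq t(p+D),\qquad R_k=t(p),\qquad R_{k+1}\geq t(p-D).
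\]
It follows that $R_{k-1}+R_{k+1}\geq2R_k$ and $R_k-R_{k+1}\leq D$.
\end{proof}

Let $\phi_j(R)=M_j/(M_j+R)$, with $\phi_j(\infty)=0$, and let $\Phi=\sum_j\phi_j$. With $k\geq0$ servers, source $j$ is busy with probability $M_jZ_{k-1}^{(j)}/Z_k=\phi_j(R_k^{(j)})$. The total carried traffic is
\[
Y_k=\sum_j\phi_j\bigl(R_k^{(j)}\bigr)=\sum_jM_j\frac{\partial\log Z_k}{\partial M_j}=\frac{1}{Z_k}\sum_{l=0}^{k}l\,e_l.
\]

\begin{lem}\label{lem:carried}
For $k\geq1$, $Y_k$ is nondecreasing in each $M_j$, and
\begin{equation}
k-\frac{1}{1-1/R_k}\leq Y_k-1\leq Y_{k-1}\leq\Phi(R_k)\leq Y_k\leq k,\label{eq:chain}
\end{equation}
where the leftmost term is $-\infty$ if $R_k=1$. Moreover, for every source $i$,
\begin{equation}
\bigl|\Phi\bigl(R_k^{(i)}\bigr)-Y_k\bigr|\leq1.\label{eq:withinone}
\end{equation}
\end{lem}

\begin{proof}
We have
\[
k-Y_k=\sum_{l=1}^{k}\frac{Z_{k-l}}{Z_k}=\sum_{l=1}^{k}\frac{1}{R_kR_{k-1}\cdots R_{k-l+1}}.
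\]
By Lemma \ref{lem:ratios}, this sum is nondecreasing in $k$, nonincreasing in each $M_j$, and lies between $0$ and $1/(R_k-1)$. The inequalities $Y_{k-1}\leq\Phi(R_k)\leq Y_k$ follow by applying $\phi_j$ to the first part of \eqref{eq:interlace} and summing over $j$. Finally, $R_{k+1}\leq R_k^{(i)}\leq R_k$, so that $\Phi(R_k^{(i)})$ lies between $Y_{k-1}\geq Y_k-1$ and $Y_{k+1}\leq Y_k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:turan}]
If $k=1$, then $V\leq\Phi(R_1)\leq1$ and the inequality is trivial. Let $k\geq2$, $D=R_{k-1}-R_k$, and $\tau=D/R_{k-1}=1-Z_kZ_{k-2}/Z_{k-1}^2$. We must show that $\tau V\leq1+3\tau$. We use the fact that $M_j+R'\leq(M_j+R)R'/R$ whenever $R'\geq R$.

A first estimate comes from \eqref{eq:chain}:
\[
2\geq Y_k-Y_{k-2}\geq\Phi(R_k)-\Phi(R_{k-1})=\sum_j\frac{M_jD}{(M_j+R_k)(M_j+R_{k-1})}\geq\tau V.
\]
Next, \eqref{eq:interlace} gives $R_{k-1}^{(j)}\leq R_{k-1}$ and $R_{k-2}^{(j)}\geq R_{k-1}^{(j)}+D$. Since $\phi_j$ is decreasing and convex,
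\begin{align*}
1\geq Y_{k-1}-Y_{k-2}
&=\sum_j\left[\phi_j\bigl(R_{k-1}^{(j)}\bigr)-\phi_j\bigl(R_{k-2}^{(j)}\bigr)\right]
\geq\Phi(R_{k-1})-\Phi(R_{k-1}+D)\\
&=\sum_j\frac{M_jD}{(M_j+R_{k-1})(M_j+R_{k-1}+D)}
\geq\tau V\frac{R}{R_{k-1}+D}\geq\tau V\frac{1-\tau}{1+\tau}.
\end{align*}
Together, these yield $\tau V\leq1+\tau+\tau\cdot\tau V\leq1+3\tau$.

For the last claim, take $n=2k$, $R=R_k$, and all $M_j$ equal to $M$. As $M\to\infty$, we have $R_l/M\to(n-l+1)/l$ for $1\leq l\leq n$. Hence $\tau\to(2k+1)/(k(k+2))$ and $V\to2k^2(k+1)/(2k+1)^2$. For these limits, $\tau(V-3)\to1$ as $k\to\infty$.
\end{proof}

We now return to the Engset formula. Write
\[
Q_j=1/M_j=P_j+1/\alpha_j-1\quad\text{and}\quad s_i=1-f_i(P)=1/R_m^{(i)},
\]
and note that $\phi_j(1/s)=s/(Q_j+s)$.

\begin{proof}[Proofs of Lemmas \ref{lem:monotone} and \ref{lem:bracket}]
Since $1\leq m\leq N-1$, we have $0<f_i<1$. As $M_j$ decreases in $P_j$, Lemma \ref{lem:ratios} shows that $f$ reverses order. Let $\one=(1,\ldots,1)$, and let $f^k$ be the $k$-fold composition of $f$. The boxes
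\[
[f(\one),\one]\supset[f(\one),f^2(\one)]\supset[f^3(\one),f^2(\one)]\supset\cdots
\]
are nested. The map $f$ sends $(0,1]^N$ into the first box and each box into the next. Brouwer's theorem, applied to the first box, gives a solution. The intersection is a box $[P^-,P^+]$, and $f$ exchanges $P^-$ and $P^+$ by continuity. This box contains all limit points of all orbits, and both $P^-$ and $P^+$ are limit points of the orbit of $\one$.
\end{proof}

Call $P^-\leq P^+$ an \emph{obstruction} if $f(P^\pm)=P^\mp$ and either $P^-\neq P^+$, or $P^-=P^+$ is a solution that is not attracting. Given an obstruction, define
\[
a=1-\min_jP_j^-,\qquad b=1-\max_jP_j^+,\qquad\delta=1-b/a,
\]
so that $0<b\leq a<1$ and $0\leq\delta<1$. Define also
\[
x_j=a\alpha_j,\qquad\ell_j=\frac{x_j}{1+\delta x_j},\qquad u_j=\frac{(1-\delta)x_j}{1-\delta x_j},
\]
and $A=\sum_jx_j$, $B=\sum_jx_j^2$, $L=\sum_j\ell_j$. Then $\Neff=A^2/B$, and both $\ell_j$ and $u_j$ are at most $x_j<1$.

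\begin{lem}\label{lem:obstruction}
Every obstruction satisfies
\begin{enumerate}
\item[(i)] $\max_jx_j\geq1/2$;
\item[(ii)] $(1-\delta)(A-B)\leq B+6$;
\item[(iii)] $L\leq m+1$ and $\delta\sum_j\ell_j(1-2u_j)\leq2$;
\item[(iv)] $A\leq\frac{13}{4}B$, provided that $\Neff\geq400$.
\end{enumerate}
\end{lem}

\begin{proof}
The box $[P^-,P^+]$ is invariant under $f$. For $P$ in this box, both $1-P_j$ and $s_j$ therefore lie in $[b,a]$. The absolute row sums of the Jacobian of $f$ cannot all be less than one throughout the box. Otherwise $f$ would be a contraction of the box in the maximum norm, so that $P^-=P^+$, and this point would be attracting. The same applies in the coordinates $\log Q_j$, in which the box is still a box.

(i) Since $s_i=Z_{m-1}^{(i)}/Z_m^{(i)}$, we obtain from \eqref{eq:chain} that
\[
\sum_jQ_j\frac{\partial s_i}{\partial Q_j}=s_i\bigl(Y_m^{(i)}-Y_{m-1}^{(i)}\bigr)\leq s_i,
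\]
and each summand is nonnegative. One step of the iteration replaces $Q_i$ by $1/\alpha_i-s_i$. In the coordinates $\log Q_j$, the $i$-th absolute row sum is thus at most $s_i/(1/\alpha_i-s_i)\leq x_i/(1-x_i)$. This is less than one if $x_i<1/2$.

(ii) Suppose the inequality fails. Fix $P$ in the box and $i\neq j$, and let
\[
\tau=1-Z_m^{(ij)}Z_{m-2}^{(ij)}\big/\bigl(Z_{m-1}^{(ij)}\bigr)^2.
\]
By \eqref{eq:delete},
\[
s_i=\frac{Q_jZ_{m-1}^{(ij)}+Z_{m-2}^{(ij)}}{Q_jZ_m^{(ij)}+Z_{m-1}^{(ij)}},
\quad\text{and hence}\quad
\left|\frac{\partial f_i}{\partial P_j}\right|=\frac{\tau}{\bigl(1+Q_jR_m^{(ij)}\bigr)^2}.
\]
Take $R=1/s_j=R_m^{(j)}$, which lies in $[R_m^{(ij)},R_{m-1}^{(ij)}]$ by \eqref{eq:interlace}. For every source $k$, the bounds $b\leq s_j\leq a$ and $1/\alpha_k-a\leq Q_k\leq1/\alpha_k-b$ give $(1-\delta)x_k\leq\phi_k(R)\leq x_k$. Since $\phi_k(1-\phi_k)\leq1/4$,
\[
V=\sum_{k\neq i,j}\phi_k(R)(1-\phi_k(R))\geq(1-\delta)(A-B)-\frac12>B+5.
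\]
Theorem \ref{thm:turan}, applied without sources $i$ and $j$, yields $\tau<1/(B+2)$. In particular $\tau<1/2$, so $m\geq2$ and $R_m^{(ij)}=(1-\tau)R_{m-1}^{(ij)}\geq(1-\tau)R$. Therefore,
\[
\left|\frac{\partial f_i}{\partial P_j}\right|\leq\frac{\tau}{(1-\tau)^2}\,\phi_j(R)^2\leq\frac{\tau}{1-2\tau}\,x_j^2<\frac{x_j^2}{B}.
\]
As $f_i$ does not depend on $P_i$, every absolute row sum is less than one, a contradiction.

(iii) Let $\Phi^\pm$ and $Y_m^\pm$ refer to the values of $M_j$ at $P^\pm$. These values are smaller at $P^+$, so $Y_m^+\leq Y_m^-$. Since $f(P^+)=P^-$, some $R_m^{(i)}$ equals $1/a$ at $P^+$. Likewise, some $R_m^{(i)}$ equals $1/b$ at $P^-$. Combining \eqref{eq:withinone} with $1/\alpha_j-a\leq Q_j\leq1/\alpha_j-b$ gives
\[
L\leq\Phi^+(1/a)\leq Y_m^++1\leq Y_m^-+1\leq\Phi^-(1/b)+2\leq\sum_ju_j+2.
\]
Both claims follow, because $Y_m^+\leq m$ and $\ell_j-u_j=\delta\ell_j(1-2u_j)$.

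(iv) We first show that $A\leq3B+9$. If $\delta\leq1/3$, this follows from (ii). If $\delta>1/3$, then (iii) gives $L\leq2\sum_j\ell_ju_j+6\leq2B+6$, and so $A=L+\delta\sum_j\ell_jx_j\leq3B+6$. Consequently,
\[
\Neff\leq9B+54+81/B.
\]
The right-hand side is convex in $B$ and equals $380.25$ at both $B=1/4$ and $B=36$. Since $B\geq1/4$ by (i), the hypothesis forces $B>36$. Thus $A/B\leq3+9/36$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Suppose the iteration does not converge globally. Lemma \ref{lem:bracket} provides an obstruction, to which all four parts of Lemma \ref{lem:obstruction} apply.

If $\delta\leq1/12$, then (ii) gives $A\leq\frac{23}{11}B+\frac{72}{11}$. Also, $A\leq(1+\delta)L\leq\frac{13}{12}(m+1)$ by (iii). Using (iv),
\[
\Neff=\frac{A^2}{B}\leq\frac{23}{11}A+\frac{72}{11}\cdot\frac{13}{4}\leq\frac{299}{132}(m+1)+22.
\]
Since $299/132<16/7$, this contradicts the hypothesis.

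Suppose instead that $\delta>1/12$, and let $\mu=\sum_j\ell_jx_j/L\in(0,1)$. From $x_j=\ell_j(1+\delta x_j)$ we obtain $A=L(1+\delta\mu)$ and $B=L\mu+\delta\sum_j\ell_jx_j^2$. Hence
\[
G:=\sum_j\ell_j(1-x_j)(1-\delta x_j)=B+L\bigl(1-(2+\delta)\mu\bigr).
\]
By (iii), $\sum_j\ell_j(1-u_j)\leq L/2+1/\delta\leq L/2+12$. Since $1-u_j=(1-x_j)/(1-\delta x_j)$, the Cauchy--Schwarz inequality gives
\[
L^2(1-\mu)^2=\Bigl(\sum_j\ell_j(1-x_j)\Bigr)^2\leq(L/2+12)\,G.
\]
As $L^2/(L/2+12)\geq2L-48$, it follows that $G\geq2L(1-\mu)^2-48$. Equivalently,
\begin{equation}
B+48\geq L\left(1-2\mu+2\mu^2+\delta\mu\right).\label{eq:second}
\end{equation}
The factor $16/7$ enters through the inequality
\begin{equation}
1-2\mu+2\mu^2+\delta\mu-\tfrac{7}{16}(1+\delta\mu)^2\geq0\quad\text{for }0\leq\delta\leq1.\label{eq:square}
\end{equation}
To verify it, note that the left-hand side is concave in $\delta$, equals $2(\mu-\frac12)^2+\frac1{16}$ at $\delta=0$, and equals $(3-5\mu)^2/16$ at $\delta=1$. By \eqref{eq:second} and \eqref{eq:square}, $B+48\geq\frac{7}{16}A^2/L$. Since $L\leq m+1$ and $L\leq A\leq\frac{13}{4}B$,
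\[
\Neff\leq\frac{16}{7}\left(L+48\,\frac{L}{B}\right)\leq\frac{16}{7}(m+157)<\frac{16}{7}m+400,
\]
which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
A solution that is not attracting is an obstruction with $P^-=P^+$. At this solution, source $j$ is busy with probability $y_j=s_j/(Q_j+s_j)=\alpha_js_j\geq(1-\delta)x_j$, and $\sum_jy_j=Y_m\leq m$. By \eqref{eq:withinone},
\[
2\geq\Phi(1/a)-\Phi(1/b)=\delta\sum_j\frac{a}{Q_j+a}\cdot\frac{Q_j}{Q_j+b}\geq\delta\sum_j\frac{x_j}{2}(1-y_j),
\]
where we used $a/(Q_j+a)\geq\ell_j\geq x_j/2$ and $b\leq s_j$. The Cauchy--Schwarz inequality and $\Neff\geq2m$ give $\sum_jx_jy_j\leq\sqrt{Bm}\leq A/\sqrt2$. Hence $\delta A\leq4/(1-1/\sqrt2)<14$.

Since $(1-\delta)A\leq m$, we get $A\leq m+14$. Lemma \ref{lem:obstruction}(ii) gives $A\leq2B+20$. By Lemma \ref{lem:obstruction}(iv),
\[
\Neff\leq2A+20A/B\leq2m+28+65,
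\]
contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Let $K=\lceil12\sqrt{m\log m}\,\rceil$, and take $m$ large throughout. Then
\[
\Neff=\frac{(8m/5+1-K/5)^2}{28m/25+1-K/25}=\frac{16}{7}m-O(K),
\]
so every solution is attracting by Theorem \ref{thm:local}. Put $\epsilon=1/(3m)$ and $\beta=1/\sqrt m$, and fix a source $i$.

Suppose all $P_j\leq\epsilon$. Among the sources other than $i$, at least $m$ have $Q_j\leq\epsilon$, and at least $2m$ further ones have $Q_j\leq5$. Applying \eqref{eq:chain} without source $i$,
\[
m\geq\sum_{j\neq i}\frac{s_i}{Q_j+s_i}\geq m\,\frac{s_i}{\epsilon+s_i}+2m\,\frac{s_i}{6}.
\]
Thus $s_i/3\leq\epsilon/(\epsilon+s_i)\leq\epsilon/s_i$, and so $f_i(P)\geq1-\sqrt{3\epsilon}=1-\beta$.

Suppose now that all $P_j\geq1-\beta$. Let $X$ be a sum of independent Bernoulli variables with means $M_j/(1+M_j)=1/(P_j+1/\alpha_j)$ for $j\neq i$. Then
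\[
f_i(P)=\Pr(X=m\mid X\leq m)\leq\Pr(X\geq m)
\]
and
\[
\E X\leq\frac{m+1}{2-\beta}+\frac{3m-K}{6-\beta}=m-\frac K6+O(\sqrt m).
\]
There are at most $4m$ summands, so Hoeffding's inequality \cite{hoeffding} states that $\Pr(X\geq\E X+t)\leq\exp(-t^2/(2m))$ for $t\geq0$. Taking $t=m-\E X\geq(2-o(1))\sqrt{m\log m}$ gives $f_i(P)\leq m^{-2+o(1)}\leq\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:light}]
Since $x_j<\alpha_j$, the first claim follows from Lemmas \ref{lem:bracket} and \ref{lem:obstruction}(i).

For the second, fix $\rho\in(1/2,\alpha)$ and let $N\to\infty$ with $m/N\to\rho$. Fix a scalar $P$ near $P^\circ=1-\rho/\alpha$, and put $Q=P+1/\alpha-1$ and $s=1-f(P)$. For $N-1$ identical sources, \eqref{eq:chain} gives
\[
m-\frac{1}{1-s}\leq\frac{(N-1)s}{Q+s}\leq m.
\]
The upper bound shows that $\limsup s\leq\rho Q/(1-\rho)<1$, and the lower bound then shows that $s\to\rho Q/(1-\rho)$. That is,
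\[
f(P)\to P^\circ-\frac{\rho}{1-\rho}(P-P^\circ).
\]
Since $\rho/(1-\rho)>1$, for a small fixed $\eta>0$ and large $N$ we have $f(P^\circ+\eta)<P^\circ-\eta$ and $f(P^\circ-\eta)>P^\circ+\eta$. By Lemma \ref{lem:monotone}, the orbit of $1$ alternates between the two sides of $[P^\circ-\eta,P^\circ+\eta]$.
\end{proof}

The remaining proof uses a result of Hoggar \cite{hoggar} (see also \cite{brenti}). Its part (a) follows the Schwarzian derivative method of Singer \cite{singer}.

\begin{lem}\label{lem:hoggar}
If the coefficients of a polynomial $p(z)$ form a positive log-concave sequence, then so do those of $p(1+z)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:identical}]
Let $c=N-m$ and $Q=P+1/\alpha-1$. As in \cite{ac}, $1/f(P)=h(Q)=\sum_{k=0}^{m}h_kQ^k$ with $h_k=\binom{N-1}{m-k}/\binom{N-1}{m}$. These coefficients are log-concave and satisfy
\begin{equation}
h_0=1,\qquad(c+k-1)h_k=(m-k+1)h_{k-1}.\label{eq:recurrence}
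\end{equation}

(a) For $Q>0$, Lemma \ref{lem:hoggar} applied to $z\mapsto h(Qz)$ gives $(h''/2)^2\geq h'h'''/6$. In other words, the Schwarzian derivative $Sh=h'''/h'-\frac32(h''/h')^2$ is nonpositive. Taking the reciprocal of a function leaves its Schwarzian derivative unchanged, so $Sf\leq0$. The increasing map $g=f\circ f$ then satisfies $Sg=(Sf\circ f)(f')^2+Sf\leq0$. Hence $\psi=(g')^{-1/2}$ is convex on $(0,\infty)$, since $\psi''=-\frac12\psi\,Sg$.

Suppose that $|f'(P^\star)|\leq1$, so that $\psi(P^\star)\geq1$, and that global convergence fails. The vectors $P^\pm$ constructed in the proof of Lemma \ref{lem:bracket} are constant, and $P^-<P^\star<P^+$ are fixed points of $g$. By the mean value theorem, $\psi=1$ at a point on each side of $P^\star$. Convexity forces $\psi=1$ between these points. The rational function $g$ is then the identity, which is impossible because $g\leq1$ on $(0,\infty)$.

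If $|f'(P^\star)|>1$, a convergent scalar orbit must reach $P^\star$ in finitely many steps. As $f$ is strictly decreasing, the orbit must start at $P^\star$.

(b) By \eqref{eq:recurrence}, $Q(1+Q)h'=(mQ-c+1)h+c-1$. Write $P=P^\star$. Since $\alpha=1$, we have $Q=P=1/h(P)$, and so
\[
|f'(P)|=\frac{mP-(c-1)(1-P)}{1+P}.
\]
Suppose that $|f'(P)|\leq1$, or equivalently, that $(N-2)P\leq c$. The hypothesis says that $m\geq c+6$, so $N-2\geq2c+4$. Thus $2Pc+4P\leq c$ and $P<1/2$.

Let $I$ be the number of idle servers, whose distribution is $\pi_k\propto\binom{N}{m-k}P^k$ for $0\leq k\leq m$. Each source is busy with probability $1-P$, so $\nu=\E I=NP-c\leq2P$. Multiplying $(c+k)\pi_k=P(m-k+1)\pi_{k-1}$ by $k$ and summing gives
\[
Pm=(1+P)\,\E I^2+(c-Pm+P)\nu.
\]
Lemma \ref{lem:hoggar}, applied to $\E z^I$, yields $\E\binom I2\leq\nu^2$, that is, $\E I^2\leq2\nu^2+\nu$. Since $c-Pm=Pc-\nu$,
\[
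Pm\leq(1+2P)\nu^2+(1+2P+Pc)\nu.
\]
Substituting $\nu\leq2P$ and dividing by $P$, we find
\[
m\leq4P(1+2P)+2+(4P+2Pc)<c+6,
\]
a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ac}
P. Azimzadeh and T. Carpenter. Fast Engset computation. \emph{Operations Research Letters}, 44(3):313--318, 2016. Numbering follows arXiv:1511.00291.

\bibitem{brenti}
F. Brenti. Log-concave and unimodal sequences in algebra, combinatorics, and geometry: an update. \emph{Contemporary Mathematics}, 178:71--89, 1994.

\bibitem{cohen}
J. W. Cohen. The generalized Engset formulae. \emph{Philips Telecommunication Review}, 18:158--170, 1957.

\bibitem{darroch}
J. N. Darroch. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 35:1317--1321, 1964.

\bibitem{hj}
E. Hillion and O. Johnson. Discrete versions of the transport equation and the Shepp--Olkin conjecture. \emph{Annals of Probability}, 44(1):276--306, 2016.

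\bibitem{hoeffding}
W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{hoggar}
S. G. Hoggar. Chromatic polynomials and logarithmic concavity. \emph{Journal of Combinatorial Theory, Series B}, 16:248--254, 1974.

\bibitem{keshav}
S. Keshav. \emph{An Engineering Approach to Computer Networking}. Addison-Wesley, 1997.

\bibitem{kish}
L. Kish. \emph{Survey Sampling}. Wiley, 1965.

\bibitem{pitman}
J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory, Series A}, 77(2):279--303, 1997.

\bibitem{singer}
D. Singer. Stable orbits and bifurcation of maps of the interval. \emph{SIAM Journal on Applied Mathematics}, 35(2):260--267, 1978.

\bibitem{whitt}
W. Whitt. Blocking when service is required from several facilities simultaneously. \emph{AT\&T Technical Journal}, 64(8):1807--1856, 1985.

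\bibitem{wzz}
E. W. M. Wong, A. Zalesky, and M. Zukerman. On generalizations of the Engset model. \emph{IEEE Communications Letters}, 11(4):360--362, 2007.

\end{thebibliography}

\end{document}
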